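\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Spectral Density of the Bipartite Static Model with Large
Mean Degree: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
Nagao's replica formulas for the spectral density of bipartite scale free
networks are proved by a short direct argument. The model is the static
model with independent edges, a fixed ratio between the numbers of nodes
of the two species, and arbitrary degree exponents
$\lambda_A,\lambda_B>2$. When the network size and then the mean degree
tend to infinity, the averaged eigenvalue distributions of the scaled
adjacency and Laplacian matrices converge weakly. The limit for the
adjacency matrix has a density outside a bounded interval, which decays
with the exponent $2\min(\lambda_A,\lambda_B)-1$ and the predicted
coefficient. The limit for the Laplacian matrix is an explicit mixture of
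two Pareto laws. The proof rests on an estimate of a quadratic form,
a contraction and a deformation of an integration path.
\end{abstract}

\newpage

\section{Introduction}
\setcounter{equation}{0}
\renewcommand{\theequation}{1.\arabic{equation}}

A network is called scale free when the proportion of its nodes with
degree $\Delta$ decays like a power $\Delta^{-\lambda}$ \cite{BA}.
A convenient example is the static model of Goh, Kahng and
Kim \cite{GKK}, in which the nodes carry prescribed weights. The heavy
tail of the degrees is reflected in the eigenvalues. Dorogovtsev et al.
argued that the spectral density of the adjacency matrix decays with the
exponent $2\lambda-1$ \cite{DGMS}, and replica calculations for the
static model with large mean degree led to the same value \cite{RAKK,KK}.
\par
Nagao extended the static model to bipartite networks, whose two species
of nodes have degree exponents $\lambda_A$ and $\lambda_B$ \cite{N}.
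For large mean degree he obtained the tail of the spectral density of the
adjacency matrix, including its coefficient, and the whole spectral
density of the Laplacian matrix. His derivation begins with an asymptotic
formula for a generating function, which needs separate estimates in
several ranges of the exponents. It continues with the replica limit,
a saddle point of a functional integral and a Gaussian ansatz, and these
later steps are formal.
\par
Rigorous results are available for related networks with one species.
Adlam and Che established the self-consistent equation, together with a
local law, for weights with a finite second moment and a polynomially
growing mean degree \cite{AC}. The closest result we know is due to
Cipriani, Hazra, Malhotra and Salvi, who found the power law of the
integrated tail for a dense model with Pareto weights \cite{CHMS}. They
truncate the weights, pass to a Gaussian matrix, compute its moments and
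apply a theorem of Ko{\l}odziejek and Szpojankowski on free multiplicative
convolutions \cite{KS}. The integrated tail does not determine the
pointwise behaviour of the density, and we are not aware of an earlier
rigorous proof of Nagao's tail formula.
\par
In this paper we prove both of Nagao's formulas for all
$\lambda_A,\lambda_B>2$, with no distinction of cases. Two observations
keep the proof short. First, the random matrix has to be studied only far
out on the imaginary axis. There two weighted traces of the resolvent can
be compared directly with their expected limits, and each limiting error
is at most one third of the other. Since this uses only the first moments
of the weights, we need no truncation, centring, Gaussian comparison or
concentration inequality for the traces. Second, after one integration
path is moved, the limiting equations form a contraction in a sector
which reaches across the real axis. The existence of the density and its
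tail are then read off from the fixed point and a residue.
\par
Several ingredients are borrowed. The limiting equations are those of
\cite{N} in another normalisation, although no result of that paper is
assumed. Removing a row to analyse a resolvent is the classical method
for covariance matrices \cite{MP,SB}. Ben Arous and Guionnet \cite{BG},
and Belinschi, Dembo and Guionnet \cite{BDG}, continued the solution of a
fixed point equation near infinity in order to study the spectral density
of matrices with heavy tailed entries.
\par
The model and the limit are specified in \S 2. In \S 3, we state the
results and deduce them from three auxiliary facts. These facts are
proved in Appendices A, B and C.

\section{Bipartite Static Model}
\setcounter{equation}{0}
\renewcommand{\theequation}{2.\arabic{equation}}

Consider $N$ nodes of type A and $M$ nodes of type B. The ratio
$c=N/M\geq 1$ and two parameters $0<\alpha,\beta<1$ are fixed throughout.
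The nodes have the weights
\begin{equation}
P_j=\frac{j^{-\alpha}}{\sum_{l=1}^N l^{-\alpha}}\quad(1\leq j\leq N),
\qquad
Q_k=\frac{k^{-\beta}}{\sum_{l=1}^M l^{-\beta}}\quad(1\leq k\leq M).
\end{equation}
As in \cite{N}, the edges are recorded in an $N\times M$ matrix $C$ of
independent elements, where $C_{jk}$ is $1$ with probability
$f_{jk}=1-(1-P_jQ_k)^{pN}$ and is $0$ otherwise. The parameter $p\geq1$
is asymptotically the mean degree of the type-A nodes. Averages over $C$
are written as $\langle\cdot\rangle$. With $u=pNP_jQ_k$ we have
$1-{\rm e}^{-u}\leq f_{jk}\leq u$, and hence
\begin{equation}
\label{fjk}
u-u^2\leq f_{jk}\leq u.
\end{equation}
No other property of $f_{jk}$ will be used.
\par
Let $d_j=\sum_k C_{jk}$ and $e_k=\sum_j C_{jk}$ be the degrees, and let
${\cal D}$ be the diagonal matrix with the elements
$d_1,\ldots,d_N,e_1,\ldots,e_M$. The adjacency and Laplacian matrices are
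\begin{equation}
{\cal A}=\begin{pmatrix}0&C\\ C^{\rm T}&0\end{pmatrix},
\qquad {\cal L}={\cal D}-{\cal A}.
\end{equation}
\par
The largest weight $\epsilon=\max(P_1,Q_1)$ is at most
$\max(N^{\alpha-1},M^{\beta-1})$. We work along an arbitrary sequence of
pairs $(N,p)$ such that
\begin{equation}
\label{limit}
N\rightarrow\infty,\qquad p\rightarrow\infty,\qquad
p^2\epsilon\rightarrow0.
\end{equation}
This covers the order of limits in \cite{N}, where $N$ tends to infinity
before $p$. In fact, if a quantity $K(N,p)$ tends to zero along every
sequence (\ref{limit}), then
\begin{equation}
\label{iterated}
\lim_{p\rightarrow\infty}\limsup_{N\rightarrow\infty}|K(N,p)|=0.
\end{equation}
Otherwise we could choose $p_n\rightarrow\infty$, and then $N_n\geq n$
with $p_n^2\epsilon\leq1/n$, so that $K(N_n,p_n)$ stays away from zero.
\par
It is convenient to label the nodes by $x,y\in(0,1]$. Whenever $x$ and
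$j$, or $y$ and $k$, label the same node, it is understood that
$j=\lceil Nx\rceil$ and $k=\lceil My\rceil$. For fixed $x$ and $y$, the
scaled weights $a_j=NP_j$ and $b_k=NQ_k$ satisfy
\begin{equation}
\label{ab}
a_j\rightarrow a(x)=(1-\alpha)x^{-\alpha},\qquad
b_k\rightarrow b(y)=c(1-\beta)y^{-\beta}.
\end{equation}
Note that $\int_0^1a\,{\rm d}x=1$ and $\int_0^1b\,{\rm d}y=c$. From
$\sum_{l\leq N}l^{-\alpha}\geq N^{1-\alpha}$ and its analogue for $\beta$
we also get the integrable bounds
\begin{equation}
\label{dominate}
a_j\leq x^{-\alpha},\qquad b_k\leq c\,y^{-\beta}.
\end{equation}
\par
Our probabilistic input is a law of large numbers, proved in Appendix A.
Fix $x$, and let $W$ be a random real symmetric $M\times M$ matrix which
has operator norm at most $1$ and is independent of the $j$-th row of
$C$. Then
\begin{equation}
\label{lln}
\left\langle\left|\frac1p\sum_{k,l=1}^M C_{jk}W_{kl}C_{jl}
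-a(x)\sum_{k=1}^M Q_kW_{kk}\right|\right\rangle\rightarrow0
\end{equation}
in the limit (\ref{limit}). The same holds for the $k$-th column of $C$,
with $b(y)$ in place of $a(x)$ and the weights $P$ in place of $Q$.
The choice $W=I$ gives
\begin{equation}
\label{degree}
\langle|d_j/p-a(x)|\rangle\rightarrow0,\qquad
\langle|e_k/p-b(y)|\rangle\rightarrow0.
\end{equation}
If $x$ and $y$ are uniformly distributed, $a(x)$ and $b(y)$ have the
Pareto densities
\begin{equation}
\label{pareto}
\pi_A(E)=\frac{(1-\alpha)^{1/\alpha}}{\alpha E^{(1/\alpha)+1}}
\,{\bf 1}_{E>1-\alpha},\qquad
\pi_B(E)=\frac{\{c(1-\beta)\}^{1/\beta}}{\beta E^{(1/\beta)+1}}
\,{\bf 1}_{E>c(1-\beta)}.
\end{equation}
The degree exponents are therefore $\lambda_A=(1/\alpha)+1$ and
$\lambda_B=(1/\beta)+1$.

\section{Limiting Spectral Density}
\setcounter{equation}{0}
\renewcommand{\theequation}{3.\arabic{equation}}

Let $\nu_N$ and $\omega_N$ be the averaged eigenvalue distributions of
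${\cal A}/\sqrt p$ and ${\cal L}/p$, that is,
\begin{equation}
\int\varphi\,{\rm d}\nu_N
=\frac{\langle{\rm Tr}\,\varphi({\cal A}/\sqrt p)\rangle}{N+M},\qquad
\int\varphi\,{\rm d}\omega_N
=\frac{\langle{\rm Tr}\,\varphi({\cal L}/p)\rangle}{N+M}.
\end{equation}
These measures consist of finitely many atoms, so a statement about
densities refers to their weak limits. We shall prove the following for
all $0<\alpha,\beta<1$ in the limit (\ref{limit}), and hence also in the
iterated sense (\ref{iterated}) for each bounded continuous $\varphi$.
\par
\medskip
\noindent
{\bf (i)} {\it The measures $\nu_N$ converge weakly to a symmetric
probability measure $\nu$, which depends only on $\alpha$, $\beta$ and
$c$. On some half line $E>E_0$, the measure $\nu$ has a real analytic
density $\varrho(E)$, and
\begin{equation}
\label{adjacency}
\varrho(E)\sim\frac{2}{1+c}\left\{
\frac{c(1-\alpha)^{1/\alpha}}{\alpha E^{(2/\alpha)+1}}
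+\frac{c^{1/\beta}(1-\beta)^{1/\beta}}{\beta E^{(2/\beta)+1}}\right\},
\end{equation}
in the sense that the ratio of the two sides tends to $1$ as
$E\rightarrow\infty$.}
\par
\medskip
\noindent
{\bf (ii)} {\it The measures $\omega_N$ converge weakly to the
probability measure with the density
\begin{equation}
\label{laplacian}
\varrho_L(E)=\frac{c\,\pi_A(E)+\pi_B(E)}{1+c}.
\end{equation}}
\par
\medskip
In terms of the unscaled eigenvalue $\mu$, the densities are
$\varrho(\mu/\sqrt p)/\sqrt p$ and $\varrho_L(\mu/p)/p$. Thus
(\ref{adjacency}) and (\ref{laplacian}) are the two formulas in \S 3 of
\cite{N}, and the tail exponents are
$\gamma=2\min(\lambda_A,\lambda_B)-1$ and
$\gamma_L=\min(\lambda_A,\lambda_B)$.
\par
Let us begin with (i). We define
\begin{equation}
F_A(v)=\int_0^1\frac{a(x)\,{\rm d}x}{1+v\,a(x)},\qquad
F_B(v)=\frac1c\int_0^1\frac{b(y)\,{\rm d}y}{1+v\,b(y)}
\end{equation}
for $v>0$ and consider the equations
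\begin{equation}
\label{fixed}
s=F_A(wt),\qquad t=F_B(ws).
\end{equation}
In Appendix B we show that, if $w>0$ and real numbers $s,t\geq3/4$
satisfy (\ref{fixed}), then
\begin{equation}
\label{transform}
\int\frac{{\rm d}\nu_N(E)}{1+wE^2}\rightarrow1-\frac{2c}{1+c}\,wst.
\end{equation}
In Appendix C we construct, for some $\delta>0$, bounded analytic
functions $s(w)$ and $t(w)$ on the sector
\begin{equation}
\label{omega}
\Omega=\{w:\ 0<|w|<\delta,\ -\pi/8<\arg w<9\pi/8\}.
\end{equation}
For $0<w<\delta$ they are real, are at least $3/4$ and satisfy
(\ref{fixed}). At $w=-1/E^2$ they obey
\begin{equation}
\label{imst}
-{\rm Im}(st)\sim h_A+h_B,\qquad E\rightarrow\infty,
\end{equation}
where
\begin{equation}
\label{h}
h_A=\pi\kappa_A\left(\frac{1-\alpha}{E^2}\right)^{\kappa_A},\qquad
h_B=\pi\kappa_B\left(\frac{c(1-\beta)}{E^2}\right)^{\kappa_B}
\end{equation}
with $\kappa_A=(1-\alpha)/\alpha$ and $\kappa_B=(1-\beta)/\beta$.
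\par
By Helly's selection theorem, every subsequence of $\nu_N$ has a vague
limit point $\nu$. It is symmetric, because conjugation by
${\rm diag}(I_N,-I_M)$ changes the sign of ${\cal A}$. As $1/(1+wE^2)$
vanishes at infinity, its integral against $\nu$ is the right hand side
of (\ref{transform}) for $0<w<\delta$. Letting $w\downarrow0$, we see
that $\nu$ has mass $1$. By symmetry, its Stieltjes transform is
\begin{equation}
\label{stieltjes}
\int\frac{{\rm d}\nu(E)}{z-E}
=\frac1z\int\frac{{\rm d}\nu(E)}{1+wE^2}
=\frac1z+\frac{2c}{1+c}\,\frac{s(w)t(w)}{z^3},\qquad w=-\frac1{z^2},
\end{equation}
for $z$ on the positive imaginary axis with $|z|>E_0=\delta^{-1/2}$.
These values determine the transform in the upper half plane, and so they
determine $\nu$. Therefore the whole sequence $\nu_N$ converges weakly to
$\nu$.
\par
The last expression in (\ref{stieltjes}) is analytic in the region
$|z|>E_0$, $-\pi/16<\arg z<9\pi/16$, which contains the half line
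$(E_0,\infty)$. By the identity theorem, (\ref{stieltjes}) holds in the
part of this region above the real axis. The Stieltjes inversion formula
then shows that $\nu$ has the real analytic density
\begin{equation}
\varrho(E)=-\frac{2c}{(1+c)\pi E^3}\,
{\rm Im}\left\{s(-E^{-2})\,t(-E^{-2})\right\}
\end{equation}
on $(E_0,\infty)$. Substituting (\ref{imst}) and (\ref{h}), we obtain
(\ref{adjacency}). This proves (i).
\par
For (ii) we use the Hoffman--Wielandt inequality \cite{HW}: the
increasingly ordered eigenvalues of two real symmetric matrices $J$ and
$J'$ satisfy $\sum_i(\mu_i-\mu_i')^2\leq{\rm Tr}(J-J')^2$. By
(\ref{fjk}) we have
$\langle{\rm Tr}\,{\cal A}^2\rangle=2\sum_{j,k}f_{jk}\leq2pN$. Hence, for
a bounded function $\varphi$ with Lipschitz constant $1$, the
Cauchy--Schwarz inequality gives
\begin{equation}
\frac{|\langle{\rm Tr}\,\varphi({\cal L}/p)
-{\rm Tr}\,\varphi({\cal D}/p)\rangle|}{N+M}
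\leq\left\{\frac{\langle{\rm Tr}\,{\cal A}^2\rangle}{(N+M)p^2}
\right\}^{1/2}\leq\sqrt{\frac2p}.
\end{equation}
On the other hand, (\ref{degree}) and bounded convergence yield
\begin{align}
\frac{\langle{\rm Tr}\,\varphi({\cal D}/p)\rangle}{N+M}
&=\frac{c}{1+c}\int_0^1\langle\varphi(d_j/p)\rangle\,{\rm d}x
+\frac{1}{1+c}\int_0^1\langle\varphi(e_k/p)\rangle\,{\rm d}y
\nonumber\\
&\rightarrow\int\varphi(E)\varrho_L(E)\,{\rm d}E.
\end{align}
This proves (ii).

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we prove (\ref{lln}). We condition on $W$ and derive bounds which do
not depend on it. Every row of $W$ has Euclidean length at most $1$.
Moreover $pNP_jQ_k=pa_jQ_k$ and $\sum_kQ_k^2\leq\epsilon$.
\par
The terms with $k=l$ add up to $p^{-1}\sum_kC_{jk}W_{kk}$. By
(\ref{fjk}), the variance of this sum is at most
$p^{-2}\sum_kf_{jk}\leq a_j/p$, and its mean differs from
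$a_j\sum_kQ_kW_{kk}$ by at most
$p^{-1}\sum_k(pa_jQ_k)^2\leq pa_j^2\epsilon$. The mean modulus of the sum
of the remaining terms is at most
\begin{equation}
\frac1p\sum_{k\neq l}f_{jk}f_{jl}|W_{kl}|
\leq pa_j^2\sum_kQ_k\sum_lQ_l|W_{kl}|\leq pa_j^2\sqrt\epsilon,
\end{equation}
where the Cauchy--Schwarz inequality is applied to the sum over $l$.
The left hand side of (\ref{lln}) is thus bounded by
\begin{equation}
\sqrt{a_j/p}+2pa_j^2\sqrt\epsilon+|a_j-a(x)|.
\end{equation}
For fixed $x$ this tends to zero, by (\ref{limit}) and (\ref{ab}). For a
column we write $pNP_jQ_k=pb_kP_j$ and argue in the same way.

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Suppose that $w>0$ and $s,t\geq3/4$ satisfy (\ref{fixed}). In order to
prove (\ref{transform}), we put $X=C/\sqrt p$ and
\begin{equation}
R=(I+wXX^{\rm T})^{-1},\qquad \tilde R=(I+wX^{\rm T}X)^{-1}.
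\end{equation}
These are the two diagonal blocks of $(I+w{\cal A}^2/p)^{-1}$, and they
lie between $0$ and $I$ as quadratic forms. We introduce the weighted
traces
\begin{equation}
s_N=\sum_{j=1}^NP_jR_{jj}=\int_0^1a_jR_{jj}\,{\rm d}x,\qquad
t_N=\sum_{k=1}^MQ_k\tilde R_{kk}
=\frac1c\int_0^1b_k\tilde R_{kk}\,{\rm d}y.
\end{equation}
As they belong to $[0,1]$, the limiting errors
\begin{equation}
\Delta_s=\limsup\,\langle|s_N-s|\rangle,\qquad
\Delta_t=\limsup\,\langle|t_N-t|\rangle
\end{equation}
along the sequence (\ref{limit}) are finite.
\par
\medskip
\noindent
{\bf Step 1}
\par
\medskip
\noindent
Fix $x$ and let $\xi^{\rm T}$ be the $j$-th row of $X$. The matrix
$W=\{I+w(X^{\rm T}X-\xi\xi^{\rm T})\}^{-1}$ depends only on the other
rows and lies between $0$ and $I$. With $q=\xi^{\rm T}W\xi\geq0$, the
rank one inversion formula and the identity $R=I-wX\tilde RX^{\rm T}$
give
\begin{equation}
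\tilde R=W-\frac{wW\xi\xi^{\rm T}W}{1+wq},\qquad
R_{jj}=1-w\,\xi^{\rm T}\tilde R\xi=\frac1{1+wq}.
\end{equation}
The difference $W-\tilde R$ lies between $0$ and $I$ and has rank at most
one, so that its trace is at most $1$. Hence
$0\leq\sum_kQ_kW_{kk}-t_N\leq\epsilon$, and (\ref{lln}) implies
$\langle|q-at_N|\rangle\rightarrow0$, where $a=a(x)$. Since $q\geq0$,
\begin{equation}
\left|R_{jj}-\frac1{1+wat}\right|
=\frac{w|q-at|}{(1+wq)(1+wat)}\leq\frac{w|q-at|}{1+wat}.
\end{equation}
It follows that
\begin{equation}
\label{row}
\limsup\left\langle\left|R_{jj}-\frac1{1+wat}\right|\right\rangle
\leq\frac{wa}{1+wat}\,\Delta_t.
\end{equation}
Removing a column instead of a row, we find with $b=b(y)$ that
\begin{equation}
\label{column}
\limsup\left\langle\left|\tilde R_{kk}-\frac1{1+wbs}\right|\right\rangle
\leq\frac{wb}{1+wbs}\,\Delta_s.
\end{equation}
\par
\medskip
\noindent
{\bf Step 2}
\par
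\medskip
\noindent
By (\ref{fixed}),
\begin{equation}
s_N-s=\int_0^1\left(a_jR_{jj}-\frac{a}{1+wat}\right){\rm d}x.
\end{equation}
According to (\ref{dominate}), the modulus of the integrand is at most
$2x^{-\alpha}$. We may therefore apply Fatou's lemma to the upper limit.
Using (\ref{ab}), (\ref{row}) and $\int_0^1a\,{\rm d}x=1$, we obtain
\begin{equation}
\Delta_s\leq\Delta_t\int_0^1\frac{wa^2\,{\rm d}x}{1+wat}
=\frac{\Delta_t}{t}\int_0^1\left(a-\frac{a}{1+wat}\right){\rm d}x
=\frac{1-s}{t}\,\Delta_t\leq\frac{\Delta_t}{3}.
\end{equation}
In the same way, (\ref{column}) and $\int_0^1b\,{\rm d}y=c$ give
$\Delta_t\leq\Delta_s(1-t)/s\leq\Delta_s/3$. Consequently
$\Delta_s=\Delta_t=0$.
\par
The right hand sides of (\ref{row}) and (\ref{column}) thus vanish, and
bounded convergence shows that
\begin{align}
\frac{\langle{\rm Tr}\,R\rangle}{N}
&\rightarrow\int_0^1\frac{{\rm d}x}{1+wat}=1-wst,\nonumber\\
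\frac{\langle{\rm Tr}\,\tilde R\rangle}{M}
&\rightarrow\int_0^1\frac{{\rm d}y}{1+wbs}=1-cwst.
\end{align}
Adding these with the factors $c/(1+c)$ and $1/(1+c)$ gives
(\ref{transform}).

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

It remains to construct $s(w)$ and $t(w)$ and to prove (\ref{imst}).
The substitutions $u=x^\alpha$ and $u=y^\beta$, which also appear in
\cite{N}, give
\begin{equation}
\label{fg}
F_A(v)=G_{\kappa_A}((1-\alpha)v),\qquad
F_B(v)=G_{\kappa_B}(c(1-\beta)v),
\end{equation}
where
\begin{equation}
G_\kappa(v)=\kappa\int_0^1\frac{u^\kappa\,{\rm d}u}{u+v},\qquad\kappa>0.
\end{equation}
\par
\medskip
\noindent
{\bf Step 1}
\par
\medskip
\noindent
Let $\Gamma$ run from $0$ to $i$ along the imaginary axis and then from
$i$ to $1$ along a quarter of the unit circle. We take the principal
branch of $u^\kappa$, which is continuous on the closed right half plane.
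For $v>0$, Cauchy's theorem allows us to replace the path $[0,1]$ by
$\Gamma$. The new integral continues $G_\kappa$ analytically to
\begin{equation}
\Sigma=\{v:\ 0<|v|<1/2,\ -\pi/4<\arg v<5\pi/4\},
\end{equation}
because
\begin{equation}
|u+v|\geq\tfrac12\max(|u|,|v|),\qquad u\in\Gamma,\ v\in\Sigma.
\end{equation}
This inequality is clear on the arc. On the segment it holds since the
angle between $v$ and $-u$ is at least $\pi/4$. It bounds both
$u^\kappa/(u+v)$ and $vu^\kappa/(u+v)^2$ in modulus by the integrable
function $4|u|^{\kappa-1}$. Dominated convergence now yields
\begin{equation}
\label{small}
G_\kappa(v)\rightarrow\kappa\int_\Gamma u^{\kappa-1}{\rm d}u=1,\qquad
vG_\kappa'(v)\rightarrow0\qquad(v\rightarrow0,\ v\in\Sigma).
\end{equation}
\par
For $0<r<1/2$, the complex conjugate of $G_\kappa(-r)$ is the same
integral taken over the mirror image of $\Gamma$ in the real axis. Hence
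$2i\,{\rm Im}\,G_\kappa(-r)$ is the integral of $\kappa u^\kappa/(u-r)$
clockwise around the right half of the unit disc. The residue at $u=r$
gives
\begin{equation}
\label{residue}
{\rm Im}\,G_\kappa(-r)=-\pi\kappa r^\kappa.
\end{equation}
From now on $F_A$ and $F_B$ denote the continuations defined by
(\ref{fg}).
\par
\medskip
\noindent
{\bf Step 2}
\par
\medskip
\noindent
The points of the disc $U=\{\zeta:|\zeta-1|\leq1/4\}$ satisfy
$|\arg\zeta|<\pi/8$. If $\delta$ in (\ref{omega}) is small, then
$(1-\alpha)w\zeta$ and $c(1-\beta)w\zeta$ lie in $\Sigma$ for all
$w\in\Omega$ and $\zeta\in U$. By (\ref{small}), each of $F=F_A,F_B$
satisfies
\begin{equation}
\label{uniform}
F(w\zeta)\rightarrow1,\qquad
\frac{\partial}{\partial\zeta}F(w\zeta)\rightarrow0\qquad
(w\rightarrow0,\ w\in\Omega)
\end{equation}
uniformly in $\zeta\in U$. After decreasing $\delta$, we conclude that
for every $w\in\Omega$ the map
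\begin{equation}
(s,t)\mapsto(F_A(wt),F_B(ws))
\end{equation}
sends the convex set $U\times U$ into itself, with Lipschitz constant at
most $1/2$ in the maximum norm. Its iterates starting from $(1,1)$ are
analytic in $w$, are real for $w>0$, and converge uniformly on $\Omega$.
Their limit $(s(w),t(w))\in U\times U$ is an analytic solution of
(\ref{fixed}), whose components are real and at least $3/4$ for $w>0$.
By (\ref{fixed}) and (\ref{uniform}), both components tend to $1$ as
$w\rightarrow0$.
\par
\medskip
\noindent
{\bf Step 3}
\par
\medskip
\noindent
Let $w=-1/E^2$ and $E\rightarrow\infty$. The segment from $t$ to
${\rm Re}\,t$ lies in $U$, so that (\ref{uniform}) gives
\begin{equation}
s=F_A(wt)=F_A(w\,{\rm Re}\,t)+o(1)\,|{\rm Im}\,t|,
\end{equation}
and there is a corresponding formula for $t$. We take imaginary parts and
use (\ref{fg}), (\ref{residue}) and
${\rm Re}\,s,{\rm Re}\,t\rightarrow1$. In the notation (\ref{h}), the
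result is
\begin{align}
{\rm Im}\,s&=-(1+o(1))\,h_A+o(1)\,|{\rm Im}\,t|,\nonumber\\
{\rm Im}\,t&=-(1+o(1))\,h_B+o(1)\,|{\rm Im}\,s|.
\label{imaginary}
\end{align}
Adding the moduli shows that $|{\rm Im}\,s|+|{\rm Im}\,t|=O(h_A+h_B)$.
All the error terms in (\ref{imaginary}) are therefore $o(h_A+h_B)$, and
\begin{equation}
{\rm Im}(st)={\rm Re}\,t\ {\rm Im}\,s+{\rm Re}\,s\ {\rm Im}\,t
=-(1+o(1))(h_A+h_B).
\end{equation}
This is (\ref{imst}), and the proof is complete.

\end{document}
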